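\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\ret}{ret}
\DeclareMathOperator{\es}{es}
\DeclareMathOperator{\ls}{ls}

\title{A Tight Quasi-Polynomial 2-Approximation for Minimum Fleet Size\\
in En-Route Truck--Drone Delivery at Fixed Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimum number \(k^\ast\) of drones that can serve \(n\)
deliveries from a truck driving along a straight line without stopping. The
best previous guarantee is an \(O(1+\log(n/k^\ast))\)-approximation. For every
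fixed rational drone speed \(v>1\), we give a deterministic
quasi-polynomial-time algorithm that uses at most \(2k^\ast\) drones, with no
increase in speed or range. For every such \(v\) and every fixed \(k\), we
prove that it is NP-hard to distinguish \(k^\ast\le k\) from \(k^\ast\ge2k\).
Thus \(2\) is the best ratio achievable in quasi-polynomial time, even
asymptotically, unless all of NP can be solved in quasi-polynomial time. At
fixed speed, we also obtain in polynomial time a fleet of size
\((1+\varepsilon)k^\ast\) plus a term logarithmic in the input length. Finally,
we show that the single-drone problem is NP-hard on proper instances, for which
an exact \(O(n^3)\)-time algorithm had been claimed.
\end{abstract}

\textbf{Keywords:} truck-drone delivery; machine minimization; approximation
algorithms; hardness of approximation

\section{Introduction}
\label{sec:intro}

An operator who launches drones from a delivery truck must decide how many
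drones the truck should carry. Much of the literature that follows Murray and
Chu~\cite{MC} treats the fleet as given and plans the route. In the
\emph{En Route} model of Krizanc et al.~\cite{KNOP}, the route is a straight
line and the truck never stops, so the duration of a flight depends on when it
is launched. Krizanc et al.\ prove that maximizing the number of deliveries
served by one drone is strongly NP-hard, using a drone speed that grows with
the instance. Oommen and Luo~\cite{OL} introduce the minimum-fleet problem in
this model. They show that it is NP-hard and that repeated greedy passes give
an \(O(1+\log(n/k^\ast))\)-approximation, where \(k^\ast\) is the optimum. Jana
and Mandal~\cite{JM} minimize the fleet in a different model, where flight
intervals are prescribed and the difficulty comes from battery budgets.

The problem is a form of machine minimization. When each job has an arbitrary
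list of allowed intervals, randomized rounding gives ratio
\(O(\log n/\log\log n)\)~\cite{RT}, and Chuzhoy and Naor~\cite{CN} prove
\(\Omega(\log\log n)\) hardness under a quasi-polynomial reduction. A constant
ratio must therefore use the geometry. Algorithms for jobs with fixed
processing times~\cite{CGKN,Cube} do not cover launch-dependent durations. We
consider two problems.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{Doubled fleet}: serve every delivery with at most \(2k^\ast\)
drones.
\item \textbf{Smaller fleet}: serve every delivery with fewer than \(2k\)
drones, given that \(k\) drones suffice.
\end{itemize}
We show that, for every fixed rational speed \(v>1\), the first problem can be
solved in quasi-polynomial time and the second is NP-hard for every fixed
\(k\).

Our first contribution is the algorithm (Theorem~\ref{thm:main}). It runs in
time \(N^{O(\log^6N)}\) times a polynomial in the input length. Here
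\(N=O(nv\log(2R/y_{\min}))\), \(R\) is the flight range, and \(y_{\min}\) is
the least distance of a delivery from the road. The obstacle to dividing the
time axis is that arbitrarily many deliveries may be servable on both sides of
a cut. We represent deliveries by lines and show that, if each flight of an
optimal solution may be duplicated, polylogarithmically many bits describe the
interaction across a cut. For large fleets we use a simpler algorithm, which
finds \((1+\varepsilon)k^\ast+O(\varepsilon^{-2}\log N)\) drones in time
polynomial in \(N\) and the input length (Theorem~\ref{thm:lp}). With unit-cost
real arithmetic, one extra drone removes the dependence on \(v\) and
\(R/y_{\min}\) from both results (Remark~\ref{rem:speed}).

Second, we prove that distinguishing \(k^\ast\le k\) from \(k^\ast\ge2k\) is
NP-hard for all fixed \(k\) and rational \(v>1\) (Theorem~\ref{thm:hard}). The
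earlier argument treats only \(k=1\) and unbounded speed, and Oommen and Luo
point out that it does not give even exact hardness for each fixed \(k\ge2\).
Our bound shows that the factor \(2\) cannot be lowered by allowing a constant
number of additional drones.

Finally, we settle the complexity of \emph{proper} instances. Krizanc et al.\
claimed an exact \(O(n^3)\)-time single-drone algorithm for this class, and
Oommen and Luo refuted the exchange lemma behind it. We show that the problem
is NP-hard on this class, for coordinates written in binary
(Theorem~\ref{thm:proper}).

\section{Model and Preliminaries}
\label{sec:model}

The truck is at \((t,0)\) at time \(t\ge0\). Every drone has speed \(v>1\) and
range \(R\). The set \(D\) consists of \(n\) deliveries \(d=(x_d,y_d)\) with
\emph{abscissa} \(x_d\) and \emph{altitude} \(y_d>0\). Locations may coincide,
and all input numbers are rational and written in binary. A drone carries one
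delivery at a time and can be relaunched as soon as it returns.

\paragraph{Flights and return times.}
A drone launched at time \(s\) can visit \(d\) and be back by time \(r\) if and
only if
\begin{equation}\label{eq:ellipse}
\lVert d-(s,0)\rVert+\lVert d-(r,0)\rVert\le v(r-s).
\end{equation}
The right side minus the left side is increasing in \(r\) and decreasing in
\(s\). Hence \eqref{eq:ellipse} is equivalent to \(r\ge\ret(s,d)\) for a
function that is increasing in \(s\). Solving for equality gives
\begin{equation}\label{eq:ret}
\ret(s,d)=s+\frac{2\bigl(v\sqrt{(s-x_d)^2+y_d^2}+s-x_d\bigr)}{v^2-1}.
\end{equation}
For any real \(s\), we call \([s,\ret(s,d)]\) a \emph{flight} for \(d\). By
\eqref{eq:ellipse}, every flight \([s,r]\) for \(d\) satisfies
\begin{equation}\label{eq:length}
v(r-s)\ge\max\{y_d,\ |s-x_d|,\ |r-x_d|\}.
\end{equation}
The flight is \emph{feasible} if \(s\ge0\) and \(r-s\le R/v\). The second
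condition holds exactly when \(s\) lies in a window \([\es(d),\ls(d)]\), whose
endpoints are given by formulas with one square root~\cite{KNOP}. As
in~\cite{OL}, we assume that every delivery has a feasible flight. For
\(0\le t\le\ls(d)\), a drone that is free at time \(t\) can finish \(d\) at the
earliest at time
\[
F_d(t)=\ret(\max\{t,\es(d)\},d),
\]
which is nondecreasing in \(t\).

An interval \emph{fits} \(d\) if it contains a feasible flight for \(d\). The
\emph{load} of a family of intervals is the largest number of them, counted
with multiplicity, that have a common interior point. A left-to-right sweep
divides a family of load \(k\) among \(k\) drones. Thus \(k^\ast\) is the least
load of a family \((I_d)_{d\in D}\) in which \(I_d\) fits \(d\).

\begin{lemma}[Geometric grid]\label{lem:grid}
Given \(p\), \(0<\eta\le\Lambda\), and \(0<\kappa\le1\), one can construct a
set \(G(p,\eta,\Lambda,\kappa)\) of \(O(\kappa^{-1}\log(2\Lambda/\eta))\)
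points that meets the closed middle third of every interval
\([s,r]\subseteq[p-\Lambda,p+\Lambda]\) with
\(r-s\ge\kappa\max\{\eta,|s-p|,|r-p|\}\).
\end{lemma}
\begin{proof}
Take the points \(p+j\kappa2^i\eta/6\) for integers
\(0\le i\le\lceil\log_2(\Lambda/\eta)\rceil\) and \(|j|\le6/\kappa\). Given
\([s,r]\), let \(i\ge0\) be least with
\(2^i\eta\ge\max\{\eta,|s-p|,|r-p|\}\). The interval lies within distance
\(2^i\eta\) of \(p\), and its middle third has length at least
\(\kappa2^i\eta/6\).
\end{proof}

Let \(P\) consist of \(0\) and the nonnegative points of the grids
\(G(x_d,y_d,R,1/v)\), \(d\in D\). By \eqref{eq:length}, every feasible flight
contains a point of \(P\). We put
\[
N=n+|P|=O\bigl(nv\log(2R/y_{\min})\bigr).
\]
For fixed \(v\), this is polynomial in the input length.

\paragraph{Deliveries as lines.}
Let \(z_d=x_d^2+v^2y_d^2/(v^2-1)\). We associate with \(d\) the \emph{lifted
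point} \((x_d,z_d)\) and the linear function \(\ell_d(c)=z_d-2x_dc\).

\begin{lemma}[Lifting]\label{lem:lift}
Let \(S=[s,r]\) be a feasible flight for some delivery, and let \(c\) be its
midpoint. Then \(S\) fits \(d\) if and only if
\(\ell_d(c)\le v^2(r-s)^2/4-c^2\). In particular, \(S\) fits exactly the
deliveries whose lifted points lie on or below a certain line.
\end{lemma}
\begin{proof}
If \(S\) contains a flight for \(d\), then \(\ret(s,d)\le r\) by monotonicity.
Conversely, if \(\ret(s,d)\le r\), then the flight for \(d\) launched at \(s\)
is feasible because \(S\) is. So \(S\) fits \(d\) exactly when
\eqref{eq:ellipse} holds. With \(\lambda=(r-s)/2\), this inequality describes
the ellipse with center \((c,0)\) and semi-axes \(v\lambda\) and
\(\lambda\sqrt{v^2-1}\). It therefore reads
\((x_d-c)^2+v^2y_d^2/(v^2-1)\le v^2\lambda^2\).
\end{proof}

\section{Problem I: Full Coverage with a Doubled Fleet}
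\label{sec:alg}

In this section we prove our main algorithmic result.

\begin{theorem}[Doubled fleet]\label{thm:main}
A deterministic algorithm serves all deliveries with at most \(2k^\ast\) drones
in time \(N^{O(\log^6N)}\) times a polynomial in the input length. The running
time is quasi-polynomial if \(v\) is fixed or polynomially bounded in the input
length.
\end{theorem}

We first restrict the launch times and dispose of large fleets. We then show
that some solution with \(2k^\ast\) drones has a short recursive description,
and we search for that description.

\subsection{Candidate times and large fleets}

Define \(C_0=P\) and
\[
C_{j+1}=C_j\cup\{F_d(t):t\in C_j,\ d\in D,\ t\le\ls(d)\}.
\]
Then \(|C_j|\le N^{j+1}\). For fixed \(j\), each element of \(C_j\) is an
expression with a bounded number of square roots, so these numbers can be
compared exactly in polynomial time.

A long sequence of back-to-back flights can produce times outside these sets.
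We interrupt such sequences by letting two consecutive flights overlap
occasionally.

\begin{lemma}[Rounding of times]\label{lem:round}
Let \(S_i=[s_i,r_i]\), \(1\le i\le m\), be the flights of a feasible
single-drone schedule in order, and put \(s_0=0\). Let \(B\) be a set of
indices, called \emph{breaks}, that meets every run of \(M\) consecutive
indices in \(\{1,\dots,m-1\}\). There are intervals \(S'_i\) with endpoints in
\(C_M\) such that:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(a)] \(S'_i\subseteq[s_{i-1},r_i]\), and \(S'_i\) fits every delivery
that \(S_i\) fits;
\item[(b)] if a point is interior to \(S'_i\) and \(S'_j\) with \(i<j\), then
\(j=i+1\), \(i\in B\), and the point is interior to \(S_i\).
\end{enumerate}
\end{lemma}
\begin{proof}
Choose \(\tau_i\in P\cap S_i\). Set \(S'_i=[b_i,e_i]\), where \(b_1=0\) and
\[
e_i=\max\Bigl\{\tau_i,\ \max_{d:\,S_i\text{ fits }d}F_d(b_i)\Bigr\},
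\qquad
b_{i+1}=\begin{cases}\tau_i&\text{if }i\in B,\\ e_i&\text{otherwise.}\end{cases}
\]
If \(b_i\le s_i\), then \(F_d(b_i)\le F_d(s_i)\le r_i\) whenever \(S_i\) fits
\(d\). Hence \(e_i,b_{i+1}\in S_i\) and \(b_{i+1}\le s_{i+1}\). This proves (a)
by induction. For \(j\ge i+2\) we have \(b_j\ge s_{j-1}\ge r_i\ge e_i\). For
\(j=i+1\), a common interior point lies in \((b_{i+1},e_i)\), which is contained
in \(S_i\) and is empty unless \(i\in B\). This proves (b).

Finally, let \(i'\) be the last break smaller than \(i\), or \(0\) if there is
none. Then \(i-i'\le M\) and \(b_{i'+1}\in C_0\), so
\(b_i,e_i\in C_{i-i'}\subseteq C_M\).
\end{proof}

The next theorem combines this lemma with standard randomized rounding and its
derandomization~\cite{RT,Rag}.

\begin{theorem}[Large fleets]\label{thm:lp}
For every fixed \(\varepsilon\in(0,1)\), a solution with
\((1+\varepsilon)k^\ast+O(\varepsilon^{-2}\log N)\) drones can be found in time
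polynomial in \(N\) and the input length. If \(k^\ast\ge50\ln N\), a solution
with at most \(2k^\ast\) drones can be found in such time.
\end{theorem}
\begin{proof}
Fix an integer \(M\ge1\). Call the open intervals between consecutive points of
\(C_M\) \emph{elementary}. By linear programming, choose for each \(d\) a
probability distribution on the intervals with endpoints in \(C_M\) that fit
\(d\), so as to minimize the largest expected number \(\lambda\) of chosen
intervals covering an elementary interval.

Apply Lemma~\ref{lem:round} to each drone of an optimal solution, taking as
breaks a uniformly random residue class modulo \(M\). By (b), one drone covers
a given point at most twice, and it does so twice with probability at most
\(1/M\). Hence \(\lambda\le(1+1/M)k^\ast\).

Now choose the intervals independently, and let \(L_J\) be the number that
cover the elementary interval \(J\). With \(\theta=1/M\),
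\[
\mathbb E\sum_J(1+\theta)^{L_J}\le N^{M+1}e^{\theta\lambda}.
\]
The method of conditional expectations finds a choice that meets this bound.
Its load is at most
\[
\frac{\theta(1+1/M)k^\ast+(M+1)\ln N}{\ln(1+\theta)}
\le(1+1/M)^2k^\ast+(M+1)^2\ln N.
\]
Taking \(M=\lceil3/\varepsilon\rceil\) gives the first claim. For \(M=2\), the
left side is at most \(1.85k^\ast+7.4\ln N\), which gives the second.
\end{proof}

\subsection{A solution with a short description}

Fix an optimal solution and write \(k=k^\ast\). We call its \(n\) flights
\emph{slots}. Let \(X\) be the set of slots and \(X(d)\) the set of slots that
fit \(d\). We will reassign the deliveries, placing at most two in each slot.
The objects in this subsection are used only in the analysis.

\paragraph{Weights.}
We first spread each delivery over all slots that fit it, in proportion to slot
weights. Such weights are known from proportional allocation~\cite{AZM} and
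load balancing~\cite{LLMV}. We include a proof because we need a bound on their
range.

\begin{lemma}[Proportional weights]\label{lem:weights}
There are rational weights \(\omega(S)\in[2^{-O(\log^2N)},1]\), \(S\in X\),
such that, with \(w(d)=\sum_{S\in X(d)}\omega(S)\), every slot \(S\) satisfies
\[
\sum_{d:\,S\in X(d)}\frac{\omega(S)}{w(d)}\le\frac65.
\]
\end{lemma}
\begin{proof}
Call the left side the \emph{demand} on \(S\), and let \(\alpha=11/10\). Start
with all weights equal to \(1\). While some slot has demand above \(6/5\),
divide its weight by \(\alpha\). This step lowers the demand on that slot by a
factor of at most \(\alpha\), and it lowers no other demand. A slot whose
weight has been divided at least once therefore has demand at least \(12/11\)
from then on.

At any moment, let \(X_i\) be the set of slots whose weight has been divided at
least \(i\) times. Choose \(g=O(\log N)\) with \(\alpha^g\ge22n^2\). At most
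\(|X_i|\) deliveries have \(X(d)\subseteq X_i\), since each delivery has its own
slot. Every other delivery has \(w(d)\ge\alpha^{-i}\) and contributes at most
\(n\alpha^{-g}\) to the total demand on \(X_{i+g}\). Therefore
\[
\tfrac{12}{11}|X_{i+g}|\le|X_i|+\tfrac1{22}.
\]
If \(X_{i+g}\ne\emptyset\), this gives \(|X_i|\ge\frac{23}{22}|X_{i+g}|\). Since
\(|X_0|=n\), no weight is ever divided more than \(O(g\log N)\) times. The
process thus stops with the required weights.
\end{proof}

\paragraph{Dividing the deliveries at a cut.}
Consider a time \(t\) and an ordered list of deliveries. The \emph{pivot} of
\(d\) is the first member \(p\) of the list with \(\ell_p(t)\le\ell_d(t)\). The
list is \emph{complete} for \(t\) if every delivery has a pivot. It then
\emph{sends \(d\) left} if \(x_d\le x_p\), and \emph{right} otherwise. This rule
refers to neither the slots nor their weights.

\begin{lemma}[Few pivots]\label{lem:pivots}
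For every \(t\) there is a complete list of at most \(q=O(\log^2N)\) deliveries
with the following properties. If \(p\) is the pivot of \(d\), then
\(w(p)\le2w(d)\). Moreover, every slot of \(X(d)\) that lies on the side of
\(t\) to which \(d\) is not sent belongs to \(X(p)\).
\end{lemma}
\begin{proof}
Group the deliveries into classes by the value of \(\lceil\log_2w(d)\rceil\).
By Lemma~\ref{lem:weights}, there are \(O(\log^2N)\) nonempty classes. From each
one take a delivery minimizing \(\ell_d(t)\), and list these by increasing
class. The representative of the class of \(d\) qualifies as a pivot for \(d\).
So \(p\) exists, its class is no larger than that of \(d\), and
\(w(p)\le2w(d)\).

Let \(c\) be the midpoint of a slot on the side to which \(d\) is not sent.
Then \((x_p-x_d)(c-t)\ge0\), and hence
\[
\ell_d(c)-\ell_p(c)=\ell_d(t)-\ell_p(t)+2(x_p-x_d)(c-t)\ge0.
\]
By Lemma~\ref{lem:lift}, the slot fits \(p\) if it fits \(d\).
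\end{proof}

The slots that a delivery can use across the cut thus lie in one of only \(q\)
sets, and that set is not much heavier than \(X(d)\). We next group deliveries
that such a set can hardly tell apart.

A \emph{cell} is either a single delivery or the set of deliveries whose lifted
points lie in an intersection of at most three closed half-planes. Half-planes
cut \(O(n^2)\) subsets from \(n\) points, so there are \(O(n^6)\) cells, and
they can be listed in polynomial time. A slot \emph{splits} a cell if it fits
some but not all of its members.

\begin{lemma}[Few cells]\label{lem:cells}
For every \(p\in D\) and \(\varepsilon\in(0,1)\), the set \(D\) can be covered
by \(O(\varepsilon^{-2})\) cells so that, for each of them, the slots of
\(X(p)\) that split it have total weight at most \(\varepsilon w(p)\).
\end{lemma}
\begin{proof}
We use the cutting lemma~\cite{CF,Mat}. Given \(m>1/\varepsilon\) lines, it
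divides the plane into \(O(\varepsilon^{-2})\) possibly unbounded triangles,
each an intersection of at most three closed half-planes, so that at most
\(\varepsilon m\) lines meet the interior of any one triangle.

For each \(S\in X(p)\), take distinct parallel copies of the line from
Lemma~\ref{lem:lift}, in a sufficiently large number proportional to
\(\omega(S)\). Place them slightly above that line, so that each copy strictly
separates the lifted points that \(S\) fits from the others. Apply the cutting
lemma to all copies. If \(S\) splits the cell of a triangle, then all its copies
meet the interior of that triangle.
\end{proof}

\paragraph{The time tree.}
Build a balanced binary search tree whose internal nodes have the points of
\(P\) as keys. Each node \(u\) has an open \emph{range} \(J_u\). The range of
the root is \(\mathbb R\), and the key \(t_u\) of an internal node divides
\(J_u\) into the ranges of its two children. A root-to-leaf path has at most
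\(h=O(\log N)\) internal nodes. We count a node among its own ancestors.

If every internal node \(u\) is given a complete list for \(t_u\), then each
delivery \(d\) is sent from the root to a leaf along a path, which we denote by
\(\pi_d\).

\begin{lemma}[Structure of a doubled solution]\label{lem:structure}
One can give every internal node a complete list of at most \(q\) deliveries,
and give every delivery \(d\) a cell \(Y_d\ni d\), an interval \(I_d\), and
internal nodes \(o_d\) and \(u_d\), so that:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(a)] \(I_d\) has endpoints in \(C_6\), lies in \(J_{u_d}\), and fits every
member of \(Y_d\);
\item[(b)] the family \((I_d)_{d\in D}\) has load at most \(2k\);
\item[(c)] \(o_d\) lies on \(\pi_d\) and is an ancestor of \(u_d\);
\item[(d)] for each node \(u\), at most \(6k\) deliveries have \(u_d=u\), and
the deliveries with \(o_d=u\) have at most \(W=6k+O(\log^4N)\) distinct cells.
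\end{enumerate}
\end{lemma}
\begin{proof}
Use the lists of Lemma~\ref{lem:pivots}. For each \(p\in D\), fix a cover from
Lemma~\ref{lem:cells} with \(\varepsilon=1/(50h)\). For each \(d\), fix a cell
\(Y^p(d)\) of this cover that contains \(d\).

If \(S=[s_i,r_i]\) is the \(i\)th slot of its drone, its \emph{span} is
\([s_{i-1},r_i]\), where \(s_0=0\). Descend from the root, always entering the
child whose range contains the span, until the key of the current node lies in
the span. This happens because \(S\) meets \(P\). Call that node \(u(S)\). Its
range contains the span of \(S\).

\emph{Discarding a small fraction of the choices.}
For \(S\in X(d)\), let \(o(d,S)\) be the last node of \(\pi_d\) that is an
ancestor of \(u(S)\). If \(o(d,S)=u(S)\), put \(Y(d,S)=\{d\}\). Otherwise, let
\(p\) be the pivot of \(d\) at \(o=o(d,S)\), and put \(Y(d,S)=Y^p(d)\). In this
second case \(S\) lies on the side of \(t_o\) to which \(d\) is not sent, so
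\(S\in X(p)\) by Lemma~\ref{lem:pivots}.

Call \(S\in X(d)\) \emph{good} for \(d\) if it fits every member of \(Y(d,S)\).
A slot that is not good falls under the second case and splits \(Y^p(d)\). For
a fixed node \(o\), such slots have total weight at most
\(\varepsilon w(p)\le2\varepsilon w(d)\). Summing over the internal nodes of
\(\pi_d\), the good slots for \(d\) have weight at least
\[
(1-2\varepsilon h)\,w(d)=\tfrac{24}{25}\,w(d).
\]
Spread one unit for each delivery over its good slots in proportion to their
weights. By Lemma~\ref{lem:weights}, every slot receives at most
\(\frac{25}{24}\cdot\frac65=\frac54\).

\emph{Rounding the assignment.}
Divide the slots of each drone into blocks of four consecutive slots, where the
last block may be shorter. In the fractional assignment, each slot receives at
most \(2\) and each block at most \(5\). These are integral capacities in a flow
network leading from deliveries through their good slots to blocks. Hence there
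is an integral assignment \(\sigma\) of deliveries to good slots that respects
the same capacities.

\emph{Rounding the times.}
A full block receives at most five deliveries. So either its first two slots or
its last two slots receive at most two deliveries together. Choose such a pair
and make its first slot a break. Lemma~\ref{lem:round} applies to each drone
with \(M=6\). Let \(I_d\) be the rounded interval of \(\sigma(d)\), and put
\[
Y_d=Y(d,\sigma(d)),\qquad o_d=o(d,\sigma(d)),\qquad u_d=u(\sigma(d)).
\]
Property (a) follows from Lemma~\ref{lem:round}(a), and (c) holds by
definition. By Lemma~\ref{lem:round}(b), a point is interior either to at most
one rounded slot of a given drone, or to exactly the two slots of a chosen pair.
In both cases these slots carry at most two deliveries. This proves (b).

The spans of the \(i\)th and \(j\)th slots of a drone are disjoint when
\(j\ge i+3\), because \(s_{j-1}\ge r_{i+1}>r_i\). Thus \(t_u\) lies in at most
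\(3k\) spans, and at most \(6k\) deliveries have \(u_d=u\). Every delivery with
\(o_d=u\ne u_d\) takes its cell from one of the at most \(q\) covers belonging to
the list at \(u\). These covers have \(O(qh^2)=O(\log^4N)\) cells in total, which
proves (d).
\end{proof}

\subsection{Recursive search}

The search divides the time axis and guesses a coarse description of what
crosses each cut, as in the quasi-polynomial scheme for unsplittable flow on a
line~\cite{BCES}. It passes two kinds of tokens down the tree, each labeled by
a cell. A \emph{request} for \(Y\) is an obligation to reserve an interval that
fits every member of \(Y\). A \emph{voucher} for \(Y\) entitles one member of
\(Y\) to such an interval. The two are issued in pairs and may then travel to
different parts of the tree.

\paragraph{The algorithm.}
Fix a guess \(k\), and let \(q\) and \(W\) be the bounds from
Lemmas~\ref{lem:pivots} and~\ref{lem:structure}. The procedure
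\(\textsc{Search}(u,H,V,Q,\mathcal I)\) receives a node \(u\), a set \(H\) of
deliveries, multisets \(V\) of vouchers and \(Q\) of requests, and the multiset
\(\mathcal I\) of intervals reserved above \(u\). The first call is at the root,
with \(H=D\) and the other arguments empty.

At a leaf, the call succeeds if \(Q\) is empty and the deliveries of \(H\) can be
matched to distinct vouchers of \(V\) whose cells contain them. At an internal
node, it tries every way of carrying out the following steps.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Choose a complete list for \(t_u\) of at most \(q\) deliveries, and use it
to divide \(H\) between the children.
\item Choose at most \(W\) cells, each with a multiplicity of at most \(n\). For
each cell, add that many vouchers to \(V\) and that many requests to \(Q\).
\item Remove at most \(6k\) requests from \(Q\). For each, choose an interval in
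\(J_u\) with endpoints in \(C_6\) that fits every member of its cell, and add
the interval to \(\mathcal I\). Abandon the choice if the load of
\(\mathcal I\) exceeds \(2k\).
\item Divide \(V\) and \(Q\) between the children, and call \textsc{Search} on
both with the updated \(\mathcal I\).
\end{enumerate}
The call succeeds if both recursive calls succeed for some choice.

\begin{lemma}[Correctness of the search]\label{lem:search}
If the search succeeds, it yields a solution with at most \(2k\) drones. It
succeeds when \(k=k^\ast\).
\end{lemma}
\begin{proof}
Consider the choices made in a successful run. Each delivery reaches one leaf
and obtains its own voucher there. No request reaches a leaf, so for each cell
the number of reserved intervals equals the number of vouchers issued. Pairing
them gives each delivery its own reserved interval, and this interval fits it.
Reserved intervals with a common interior point were chosen at nodes with
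intersecting ranges. These nodes lie on one root-to-leaf path, and all those
intervals were present in the test at the deepest of them. So the load is at
most \(2k\).

For \(k=k^\ast\), use the lists of Lemma~\ref{lem:structure}. For each \(d\),
issue a voucher and a request for \(Y_d\) at \(o_d\). Send the voucher along
\(\pi_d\). Send the request to \(u_d\), and reserve \(I_d\) there. By (a)--(d),
these choices are allowed and pass the load tests. Each delivery arrives at its
leaf together with its voucher.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the search for every positive integer \(k\le50\ln N\), run the algorithm in
the proof of Theorem~\ref{thm:lp} with \(M=2\), and return the smallest fleet
found. By Lemma~\ref{lem:search} and Theorem~\ref{thm:lp}, it has at most
\(2k^\ast\) drones.

For these values of \(k\) we have \(W=O(\log^4N)\). Steps 1--3 offer
\(N^{O(q+W+k)}\) choices. The multisets \(V\) and \(Q\) involve at most \(hW\)
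distinct cells, each with multiplicity at most \(hn\), so Step 4 offers
\(N^{O(hW)}\) choices. The recursion has depth \(h\). The total number of calls
and choices is therefore \(N^{O(h^2W)}=N^{O(\log^6N)}\), and each is processed
in time polynomial in \(N\) and the input length.
\end{proof}

\begin{remark}[Arbitrary speeds]\label{rem:speed}
The arguments above need only that \(P\) contains \(0\) and meets every feasible
flight. Suppose that one extra drone first performs an earliest-return greedy
pass. The proof of \cite[Lem.~1]{OL} shows that every feasible flight for a
missed delivery contains a greedy return time. For the remaining deliveries we
may therefore take \(P\) to consist of \(0\) and these times, so that \(N=O(n)\).
With unit-cost real arithmetic including square roots, and for unrestricted
\(v\) and \(R\), this gives \(2k^\ast+1\) drones in time \(n^{O(\log^6n)}\). It
also gives \((1+\varepsilon)k^\ast+O(\varepsilon^{-2}\log n)\) drones in
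polynomial time for fixed \(\varepsilon\).
\end{remark}

\section{Problem II: Full Coverage with a Smaller Fleet}
\label{sec:hard}

In this section we show that not even one of the \(2k\) drones can be saved.

\begin{theorem}[Hardness for every fleet size]\label{thm:hard}
For every fixed rational \(v>1\) and every fixed integer \(k\ge1\), it is
NP-hard to distinguish instances with \(k^\ast\le k\) from instances with
\(k^\ast\ge2k\).
\end{theorem}

Like the reduction in~\cite{KNOP}, ours packs flights that encode numbers into
gaps. To keep the speed fixed, we let the gaps grow geometrically. We then nest
the construction at smaller and smaller scales, an idea used for machine
minimization by Chuzhoy and Naor~\cite{CN}.

Throughout this section, constants hidden in \(O(\cdot)\) may depend on \(v\).
Until the range is chosen, flights are not required to be feasible. Flights are
preserved by translations along the road and by uniform scaling.

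\paragraph{Encoding numbers.}
We reduce from \textsc{Numerical Matching with Target Sums}, which is
NP-complete~\cite[SP17]{GJ}. The input \(\Phi\) consists of positive integers
\(a_i,b_i,c_i\), \(1\le i\le m\), with \(\sum_i(a_i+b_i)=\sum_ic_i\). It is a
yes-instance if the \(a\)'s can be paired with the \(b\)'s so that the \(i\)th
pair sums to \(c_i\). Put
\[
\rho=\frac{v+1}{v-1},\qquad
K=\rho\Bigl(\max_ib_i+\frac1{\rho-1}\Bigr),\qquad
U=K+\max_ia_i+\max_ic_i+1,
\]
and let \(\delta=\gamma/m\) for a sufficiently small rational \(\gamma>0\) that
depends only on \(v\).

We create \(2m\) deliveries called \emph{items}. The \(a\)-items have nominal
abscissae \((K+a_i)/\rho\), and the \(b\)-items have nominal abscissae \(b_i\).
All these values lie in \([1,U-1]\). An item may have any altitude in
\((0,\delta]\) and any abscissa within \(\delta\) of its nominal one. The
\emph{gaps} are the intervals \([g_i,g_{i+1}]\), \(1\le i\le m\), where
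\[
g_1=\frac{\rho U}{\rho-1},\qquad
g_{i+1}=\rho^2g_i-(\rho-1)\Bigl(K+c_i-\frac1{4m}\Bigr).
\]
Note that \(U<g_i<g_{i+1}\le\rho^2g_i\). Writing \(f_x(s)=\rho s-(\rho-1)x\), we
obtain from \eqref{eq:ret} that
\begin{equation}\label{eq:affine}
\ret(s,d)\ge f_{x_d}(s)\ \text{ for all }s,\qquad
\ret(s,d)\le f_{x_d}(s)+O(y_d)\ \text{ for }s\ge x_d.
\end{equation}

\begin{lemma}[Packing the gaps]\label{lem:gaps}
From the abscissae one can compute a set \(T\) of \(O(m^3)\) points such that
the following hold.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(a)] If \(\Phi\) is a yes-instance, the items can be given flights of load
\(1\), each inside one of the intervals \([g_i+\delta,g_{i+1}-\delta]\).
\item[(b)] Suppose that \(\Phi\) is a no-instance and every item is given a
flight inside one of the intervals \([g_i-\delta,g_{i+1}+\delta]\). Then one of
these flights contains another, or two of them contain \([p-\delta,p+\delta]\)
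for the same \(p\in T\).
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), serve the \(i\)th pair back to back from time \(g_i+\delta\), starting
with its \(a\)-item. By \eqref{eq:affine}, the drone is back by
\(\rho^2g_i-(\rho-1)(K+c_i)+O(\delta)\le g_{i+1}-\delta\).

For a gap \(i\) and a sequence \(x_1,x_2,\dots\) of item abscissae, define
\[
t_0=g_i-\delta,\qquad t_j=f_{x_j}(t_{j-1})-2\delta.
\]
Let \(T\) consist of all possible values of \(t_1+\delta\) and \(t_2+\delta\).

Suppose that both conclusions of (b) fail. Assign each flight to an enlarged gap
containing it. List the flights assigned to gap \(i\) as
\([s_1,r_1],[s_2,r_2],\dots\) in launch order, and let \(x_1,x_2,\dots\) be the
abscissae of their items. No flight contains another, so the return times are
increasing as well. We have \(s_1\ge t_0\). If \(s_j\ge t_{j-1}\), then
\(r_j\ge t_j+2\delta\) by \eqref{eq:affine}. For \(j\le2\), a next flight must
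then have \(s_{j+1}\ge t_j\), since otherwise both flights would contain
\([t_j,t_j+2\delta]\).

Since \((\rho^3-\rho^2)g_i\ge\rho^3U\), a third flight would return at
\[
r_3\ge\rho^3g_i-(\rho^3-1)U-O(\delta)\ge\rho^2g_i+U-O(\delta)>g_{i+1}+\delta.
\]
Hence every gap has exactly two flights. Let \(\xi_i\) and \(\xi'_i\) be the
nominal abscissae of its first and second item. The inequality
\(t_2+2\delta\le r_2\le g_{i+1}+\delta\) gives
\begin{equation}\label{eq:pair}
\rho\xi_i+\xi'_i\ge K+c_i-\frac1{4m}-O(\delta)\ge K+c_i-\frac1{2m}.
\end{equation}
If every first item is an \(a\)-item, the left sides sum to \(mK+\sum_ic_i\).
Otherwise their sum is smaller by at least \(1\), because every nominal
\(a\)-abscissa exceeds every nominal \(b\)-abscissa by at least \(1/(\rho-1)\).
The latter contradicts \eqref{eq:pair}. So every gap holds an \(a\)-item followed
by a \(b\)-item, and by \eqref{eq:pair} their integers sum to at least \(c_i\).
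The totals agree, so each sum equals \(c_i\). Then \(\Phi\) is a yes-instance, a
contradiction.
\end{proof}

\paragraph{Locating the overlaps.}
We next identify polynomially many short intervals in which a no-instance must
create extra load. We use several copies of the items, so that a few flights
taken far away cannot relieve all copies.

\begin{lemma}[Marked construction]\label{lem:marks}
Given an integer \(E\ge0\), one can construct the following in time polynomial
in \(E\) and the length of \(\Phi\): \(E+1\) groups of deliveries with abscissae
in \([-\frac14,\frac14]\); a set of \emph{marks} in \([-\frac12,\frac12]\), some
of which are called \emph{pins}; and \(\eta\in(0,\frac12)\) for which the
\emph{zones} \([p-\eta,p+\eta]\) of the marks \(p\) are pairwise disjoint. They
have these properties.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(a)] Every delivery has a flight inside \([-1,1]\), and each of its
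flights inside \([-\frac12,\frac12]\) contains a zone.
\item[(b)] If \(\Phi\) is a yes-instance, all deliveries can be given flights
inside \([-1,1]\) that have load \(1\) and avoid the zones of the pins.
\item[(c)] If \(\Phi\) is a no-instance and all deliveries of one group are given
flights inside \([-\frac12,\frac12]\), then one of these flights contains the
zone of a pin, or two of them contain the same zone.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the items their nominal abscissae and altitude \(\delta\). Put
\(\Gamma=g_{m+1}+1\) and \(L=4(E+1)(v+2)\Gamma\). We describe the construction
before a final scaling by \(1/L\). For \(0\le j\le E\), group \(j\) has its own
copy of the items, the gaps, and the set \(T\), translated by \(j(v+2)\Gamma\).

Take the endpoints of all gaps, all copies of \(T\), and the grids
\(G(x_d,\delta,L,1/v)\) of all deliveries. The marks are those of these points
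that lie in \([-L/2,L/2]\). A mark is a pin unless it is interior to a gap of
some group. Let \(\eta\) be the minimum of \(\delta/(3v)\) and one third of the
least distance between distinct marks. All numbers have polynomial bit length.

The flight for \(d\) launched at \(x_d\) has length \(O(\delta)\) and so lies in
\([-L,L]\). By \eqref{eq:length} and Lemma~\ref{lem:grid}, a flight inside
\([-L/2,L/2]\) has length at least \(3\eta\) and has a mark in its middle third.
This proves (a). Part (b) follows from Lemma~\ref{lem:gaps}(a), as
\(\eta<\delta\).

For (c), suppose that no flight of the group contains the zone of a pin. By (a),
each flight contains the zone of a mark interior to some gap. The endpoints of
that gap are pins, so the flight lies in the gap enlarged by \(\delta\) and has
length at most \(\Gamma\). Enlarged gaps of other groups are at distance at least
\((v+1)\Gamma\) from the abscissa of the delivery. By \eqref{eq:length}, the gap
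therefore belongs to the delivery's own group, and Lemma~\ref{lem:gaps}(b)
applies. If one flight contains another, they contain a common zone by (a).
Otherwise two flights contain the zone of a point in the copy of \(T\).
\end{proof}

\paragraph{Nesting the construction.}
Fix \(k\). The following definition records what one scale must provide to the
next larger one.

\begin{definition}[Blocker]
Let \(\Lambda\ge1\) be an integer. A set of deliveries, each of which has a
flight inside \([-1,1]\), is an \emph{\((\alpha,\beta)\)-blocker with horizon
\(\Lambda\)} if the following hold.
\begin{itemize}\setlength{\itemsep}{1pt}
\item If \(\Phi\) is a yes-instance, all its deliveries can be given flights
inside \([-1,1]\) with load at most \(\alpha\).
\item If \(\Phi\) is a no-instance and all its deliveries are given flights
inside \([-\Lambda,\Lambda]\) with load at most \(2k\), then some point of
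\((-1,1)\) is interior to at least \(\beta\) of these flights.
\end{itemize}
\end{definition}

\begin{lemma}[Amplification]\label{lem:amplify}
For each \(j\in\{0,\dots,k\}\), a \((j,2j)\)-blocker with any given horizon
\(\Lambda\) can be constructed in time polynomial in \(\log\Lambda\) and the
length of \(\Phi\).
\end{lemma}
\begin{proof}
For \(j=0\), take the empty set. Assume the claim for some \(j<k\), and let
\(\Lambda\) be given.

Consider a flight \([s,r]\subseteq[-\Lambda,\Lambda]\) for a delivery with
\(|x_d|\le\frac14\), and suppose that \(\mu=\max\{|s|,|r|\}>\frac12\). By
\eqref{eq:length}, its length is at least \(\mu/(2v)\). So it has an interior
point in \(G=G(0,\frac12,\Lambda,\frac1{2v})\). A family of load at most \(2k\)
therefore has at most \(E=2k|G|=O(k\log(4\Lambda))\) such flights. Apply
Lemma~\ref{lem:marks} with this \(E\). Whenever its deliveries are given flights
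inside \([-\Lambda,\Lambda]\) with load at most \(2k\), some group has all its
flights inside \([-\frac12,\frac12]\). Call such a group \emph{confined}.

To \emph{plant} a blocker at a mark \(p\), construct it with horizon
\(\lceil2\Lambda/\eta\rceil\) and add its image under
\((x,y)\mapsto(p+\eta x,\eta y)\). This map takes \([-1,1]\) to the zone of
\(p\), and it takes the horizon interval to a superset of
\([-\Lambda,\Lambda]\).

First plant a \((j,2j)\)-blocker at every mark. In a yes-instance, the load is at
most \(j+1\) by Lemma~\ref{lem:marks}(b) and the disjointness of the zones. In a
no-instance, a flight of a confined group contains a zone, and an interior point
of that zone is interior to \(2j\) further flights. We have thus constructed a
\((j+1,2j+1)\)-blocker, for an arbitrary horizon.

Now start again from the marked construction. Plant a \((j+1,2j+1)\)-blocker at
every pin and a \((j,2j)\)-blocker at every other mark. In a yes-instance, the
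flights of the groups avoid the zones of the pins, so the load is still at most
\(j+1\). In a no-instance, apply Lemma~\ref{lem:marks}(c) to a confined group.
Either one of its flights contains the zone of a pin, which gives load
\(1+(2j+1)\) in that zone, or two contain a common zone, which gives load at
least \(2+2j\) there. The result is a \((j+1,2j+2)\)-blocker.

The recursion has depth at most \(2k\). At each level, the number of marks and
the bit length of the next horizon are polynomial in \(\log\Lambda\) and the
length of \(\Phi\). Since \(k\) is fixed, the construction takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Set \(R=2v\), and take a \((k,2k)\)-blocker with horizon
\(\Lambda=\lceil1+2R\rceil\). Let the truck start at \(-1\), which amounts to
translating the instance. Every flight inside \([-1,1]\) is then feasible. So
each delivery has a feasible flight, and \(k^\ast\le k\) for a yes-instance.

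By \eqref{eq:length}, every delivery has \(|x_d|\le1+R\), and every feasible
flight lies inside \([-\Lambda,\Lambda]\). For a no-instance, a solution with
fewer than \(2k\) drones would contradict the second property of the blocker.
\end{proof}

\begin{corollary}[Tightness]\label{cor:tight}
Fix a rational \(v>1\), \(\varepsilon\in(0,1)\), and \(c\ge0\). No
polynomial-time algorithm always uses at most \((2-\varepsilon)k^\ast+c\) drones
unless \(\mathrm P=\mathrm{NP}\). No quasi-polynomial-time algorithm does so
unless \(\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})\).
\end{corollary}
\begin{proof}
Fix \(k>c/\varepsilon\). Such an algorithm uses fewer than \(2k\) drones whenever
\(k^\ast\le k\), so it distinguishes the two cases of Theorem~\ref{thm:hard}.
\end{proof}

\subsection{Proper instances}

An instance is \emph{proper}~\cite[Def.~2]{KNOP} if no launch window contains
another and, for every \(d\), no other delivery lies in the triangle with
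vertices \((\es(d),0)\), \(d\), and \((\ls(d)+R/v,0)\). Oommen and Luo~\cite{OL}
observe that a common altitude and distinct abscissae imply both conditions.
Lemma~\ref{lem:gaps} gives hardness already in this case.

\begin{theorem}[Hardness of proper instances]\label{thm:proper}
For every fixed rational \(v>1\), it is NP-hard to decide whether one drone can
serve all deliveries, even when they have a common altitude and distinct
abscissae. Hence maximum coverage with one drone is NP-hard on proper instances.
\end{theorem}
\begin{proof}
Let the truck start at \(g_1\), and set \(R=v\rho g_{m+1}\). Give the items
distinct abscissae within \(\delta\) of their nominal ones. As in the reduction
of~\cite{KNOP}, they lie behind the starting point. The common altitude
\(y\le\delta\) will be chosen last. By \eqref{eq:affine}, each item has a
feasible flight launched at \(g_1\).

Every feasible flight \([s,r]\) for an item \(d\) has \(s-x_d\ge\frac12\).
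Whatever \(y\) is, the flight has length at least \(1/(2v)\) and has a point of
\(G(x_d,\frac12,R,1/v)\) in its middle third. Let the pins be
\(g_2,\dots,g_{m+1}\) and all points of these grids beyond \(g_{m+1}\). Choose
\(\eta\le\min\{\delta,1/(6v)\}\), of polynomial bit length, so that the zones
\([p-\eta,p+\eta]\) of the pins are disjoint and lie to the right of \(g_1\). A
feasible item flight that contains no zone has its grid point in a gap, and it
therefore lies in that gap enlarged by \(\delta\).

Let \(p\) be a pin. Consider a feasible flight for a delivery with
\(|x_d-p|\le\eta/2\) that avoids the interior of the zone of \(p\). By
\eqref{eq:length}, it has an interior point in
\(G(p,\eta,R+\eta,\frac1{2v})\). Let \(Q=O(\log(2R/\eta))\) exceed the size of
this grid. For every pin \(p\), add \(Q\) deliveries with distinct abscissae in
\([p-y,p]\). By \eqref{eq:affine}, a drone starting at \(p\) can serve them back
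to back by time \(p+O(\rho^Qy)\). Choose \(y\le\eta/2\) so that this time is at
most \(p+\eta\). Polynomially many bits suffice.

In a yes-instance, these flights and those of Lemma~\ref{lem:gaps}(a) form a
feasible single-drone schedule. Conversely, suppose that one drone serves all
deliveries. If an item flight contained the zone of a pin, then the \(Q\) flights
for that pin would contain distinct grid points in their interiors, contrary to
the choice of \(Q\). Hence all item flights lie in enlarged gaps. Their interiors
are disjoint, so Lemma~\ref{lem:gaps}(b) shows that \(\Phi\) is a yes-instance.
\end{proof}

Unless \(\mathrm P=\mathrm{NP}\), the algorithm claimed in~\cite[Thm.~4]{KNOP}
therefore cannot be replaced by any exact algorithm that runs in time polynomial
in the input length. Our reductions use coordinates with polynomially many bits,
so they do not establish strong NP-hardness at fixed speed.

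\section{Conclusion and Open Problems}
\label{sec:conclusion}

At every fixed rational speed, a fleet of at most \(2k^\ast\) drones can be found
in quasi-polynomial time. For every fixed \(k\), using fewer than \(2k\) drones
when \(k\) suffice is NP-hard. The single-drone problem remains NP-hard on proper
instances.

The main open question is whether the ratio \(2\), or any constant ratio, can be
attained in polynomial time. By Theorem~\ref{thm:lp}, only instances with
\(k^\ast=O(\log N)\) remain. It would also be interesting to remove the extra
drone in Remark~\ref{rem:speed}, and to decide whether proper instances with
polynomially bounded integer coordinates can be solved exactly in polynomial
time at fixed speed.

\end{document}
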